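# The Price of Conditioning on Actions in Self-Predictive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive agents usually condition their latent predictions on actions. For exact transition matrices $T_a$, Khetarpal et al. (2024) describe the resulting representation (BYOL-AC) through an ODE, a trace objective, and the top eigenvectors of $\sum_aT_a^2$. We ask how much noise each description tolerates. We plant one feature, of total strength $\beta^2$, in $d$ Gaussian transition matrices. The objective detects it once $\beta^2>1$, and the eigenvectors find it once $\beta^2\gg\sqrt d$. The randomly initialized ODE needs $\beta^2$ of order $d$ to learn it in polylogarithmic time. The cause is that the predictors freeze: they grow during training but keep the direction given to them by the seed. We determine which seeds succeed. With $k$ features, many actions and $\beta^2/d\to\theta^2$, the success probability tends to $\Pr(\lambda_{\max}(G_k)>\sqrt{k+1}/\theta)$, where $G_k$ is a $k\times k$ Gaussian symmetric matrix. For wide representations this is a sharp threshold at $\beta^2=d/4$. For one feature we also find the exact probability for every fixed number of actions.

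## 1 Introduction

Predicting one's own future latents is a standard way to learn representations in reinforcement learning (Schwarzer et al., 2021; Guo et al., 2022). Tang et al. (2023) modelled it by an ODE with a single predictor [BYOL-$\Pi$]. Khetarpal et al. (2024) gave each action its own predictor [BYOL-AC], and isolated the difference between the two losses as a third objective [BYOL-VAR]. When the $T_a$ share their eigenvectors, they showed that the top eigenvectors of $\sum_aT_a^2$ maximize the BYOL-AC trace objective and form an equilibrium of the ODE.

In that theory, conditioning on irrelevant actions costs nothing: if all $T_a$ are equal, BYOL-AC and BYOL-$\Pi$ are the same ODE. Estimated transition matrices are never equal, however, and each carries its own noise. *What does conditioning on actions cost then, and is the cost due to the objective or to the dynamics?*

We answer this in a spiked Gaussian model. The objective pays nothing for additional actions (Theorem 1). The ODE fits the noise along a random combination of actions selected by the seed, and it keeps that combination (Theorem 2). It learns the feature quickly exactly when the feature is visible in this combination (Theorem 3). This gives a closed formula for the success probability (Theorem 4), and a threshold that is larger by a factor of order $d$.

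Theorem 1 follows from known random matrix tools and serves as a baseline. Theorems 2–4 are the main contribution. Related work is discussed in Appendix A, and all proofs are in Appendix C.

## 2 Preliminaries

**Notation.** There are $d$ actions, and the representation $\Phi\in\mathbb R^{n\times k}$ has orthonormal columns. The width $k$ is fixed and $n\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For a tuple $P=(P_a)_a$, we set $\|P\|^2=\sum_a\|P_a\|^2$. "With high probability" means with probability tending to one.

**The BYOL-AC ODE.** For symmetric $T_a$ and uniformly sampled states and actions, the ODE and trace objective of Khetarpal et al. (2024) are, up to positive constants,
$$
\dot\Phi=(I-\Phi\Phi^T)\sum_aT_a\Phi P_a,\qquad P_a=\Phi^TT_a\Phi,\qquad f(\Phi)=\|P\|^2. \tag{1}
$$
The flow preserves $\Phi^T\Phi=I$ and satisfies $\dot f=4\|\dot\Phi\|^2$.

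### 2.1 BYOL-AC with Noisy Dynamics

**Assumption 1 (Spiked Dynamics).** $T_a=s_aqq^T+W_a$, where $q$ is a unit vector and $s\in\mathbb R^d$. The $W_a$ are independent GOE matrices: they are symmetric, with independent entries $(W_a)_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$ for $i\le j$.

Thus $q$ is a common eigenvector of the noiseless dynamics, with eigenvalue $s_a$ under action $a$. We set $\beta^2=\sum_as_a^2$ and call $|\Phi^Tq|^2$ the *overlap*. Appendix B relates this model to stochastic matrices and to sample size.

**Assumption 2 (Random Initialization).** $\Phi_0$ is uniform among orthonormal matrices and independent of the $W_a$.

**Assumption 3 (Scaling).** One of the following holds.

- *Regime I (many actions).* The width $k$ is arbitrary, $\log d/\log\log n\to\infty$, $d\le n^{1/100}$, and $\beta/\sqrt d\to\theta\in[0,\infty)$. We set $D=d$.
- *Regime II (one feature).* $k=1$, and $d\ge1$ and $\beta$ are fixed. We set $D=n^{1/100}$.

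In both regimes, every positive power of $D$ eventually exceeds every power of $\log n$.

## 3 Understanding the Objective under Noise

We begin with the two static descriptions of BYOL-AC.

**Theorem 1 (Static Recovery).** *Under Assumption 1, let $d=o(n)$. The following limits hold in probability.*

1. *If $\beta\to\beta_\infty\in[0,\infty]$, the overlap of every maximizer of $f$ tends to $(1-\beta_\infty^{-2})_+$. If $\beta=0$, then $\max f\to4k$.*
2. *If $\beta^2/\sqrt d\to\infty$, the overlap of the top eigenvector of $\sum_aT_a^2$ tends to $1$.*

The first limit does not involve $d$. It is the overlap obtained by an oracle that knows $s$ and diagonalizes $\sum_as_aT_a$.

## 4 Understanding the ODE under Noise

### 4.1 The Predictors Freeze

The outcome of training is decided by a $k\times k$ matrix that is fixed at initialization:
$$
\Sigma=\frac1{c_0}\sum_as_a\mathring P_a,\qquad \mathring P_a=\Phi_0^TW_a\Phi_0,\qquad c_0=\frac{\|\mathring P\|}{\sqrt k}. \tag{2}
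$$
It measures the accidental correlation, across actions, between the initial predictors and the true eigenvalues.

**Theorem 2 (Frozen Predictors).** *Under Assumptions 1–3, there is $\varepsilon=\varepsilon(k)>0$ such that the following holds with high probability. If $\lambda_{\max}(\Sigma)\le1$, then for all $t\le D^\varepsilon$,*
$$
|\Phi_t^Tq|^2\le\frac{D^{1/5}}n,\qquad \left\|\frac{P(t)}{\|P(t)\|}-\frac{P(0)}{\|P(0)\|}\right\|\le D^{-1/3}.
$$
*Moreover, $f(\Phi_t)=4k+o(1)$ for $\log^2n\le t\le D^\varepsilon$.*

Such a run looks healthy: its objective climbs from almost zero to the best value available on pure noise. Yet its latent model is a rescaled copy of the random initial one.

### 4.2 Which Seeds Succeed

The condition in Theorem 2 is sharp.

**Theorem 3 (Recovery).** *Under Assumptions 1–3, for every $\gamma>0$ there are $C,\eta_0>0$ such that the following holds with high probability. If $\lambda_{\max}(\Sigma)\ge1+\gamma$, then for all $t\ge C\log n$ the overlap is at least $1-o(1)$ in Regime I, and at least $\eta_0$ in Regime II.*

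Fix any training time $t_n\in[\log^2n,D^\varepsilon]$. Call a run *successful* if its overlap at time $t_n$ exceeds $1/\log n$.

**Theorem 4 (Success Probability).** *Under Assumptions 1–3, the probability of success tends to*
$$
\Pr\big(\theta\,\lambda_{\max}(G_k)>\sqrt{k+1}\big)\ \text{ in Regime I},\qquad \Pr(\beta\omega_1>1)\ \text{ in Regime II}.
$$
*Here $G_k$ is a $k\times k$ GOE matrix with unit off-diagonal variance, and $\omega$ is uniform on the unit sphere of $\mathbb R^d$. As $k\to\infty$, the first probability tends to $0$ if $\theta<1/2$ and to $1$ if $\theta>1/2$.*

Width therefore does not remove the factor $d$. For $0<\theta<1/2$, a single feature succeeds with positive probability, while a very wide representation almost never does.

> **Key Insight.** For $\sqrt d\ll\beta^2\ll d$, both the maximizer of the trace objective and the top eigenvector of $\sum_aT_a^2$ recover the feature almost perfectly. Throughout the horizon of Theorem 2, the ODE stays almost orthogonal to it.

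## 5 Comparing BYOL-$\Pi$, BYOL-AC and BYOL-VAR

Let $O$ be an orthogonal $d\times d$ matrix whose first row is $d^{-1/2}(1,\dots,1)$, and put $T'_b=\sum_aO_{ba}T_a$. This leaves Eq. 1 and the law of the noise unchanged, and $T'_1=\sqrt d\,T^\pi$ for the uniform policy $\pi$. The term $b=1$ of Eq. 1 is the BYOL-$\Pi$ vector field. The remaining terms form the BYOL-VAR vector field.

**Remark 1 (Variance Relation under Noise).** BYOL-$\Pi$ and BYOL-VAR are instances of our model with $1$ and $d-1$ actions respectively. With $\bar s=d^{-1}\sum_as_a$, their signal strengths satisfy
$$
\underbrace{\textstyle\sum_as_a^2}_{\text{BYOL-AC}}=\underbrace{d\,\bar s^{\,2}}_{\text{BYOL-}\Pi}+\underbrace{\textstyle\sum_a(s_a-\bar s)^2}_{\text{BYOL-VAR}}.
$$

Suppose that the actions are irrelevant, so that all $s_a$ are equal. The BYOL-VAR part of BYOL-AC is then pure noise. In Regime II with $\beta>1$, BYOL-$\Pi$ succeeds with limiting probability $1/2$, and BYOL-AC with limiting probability $\Pr(\beta\omega_1>1)\le e^{-d/(2\beta^2)}$. For $18$ actions and $\beta=2$ the latter probability is about $0.015$, although the maximizers of both objectives have overlap $3/4$.

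**Remark 2 (Warm Starts).** Let $\beta\to\infty$ and $d=o(n)$. By monotonicity of $f$ and Eq. 4 below, an initial overlap of $1-o(1)$ is kept forever. Starting BYOL-AC at the top eigenvectors of $\sum_aT_a^2$ therefore succeeds whenever $\beta^2\gg\sqrt d$.

## 6 Discussion

**In summary,** noise separates the three descriptions of BYOL-AC. The objective adapts to the informative combination of actions, whereas the ODE commits to a random one. The **key takeaway** is that, in this model, the price of conditioning on actions is a factor of order $d$ in signal strength, and it is due entirely to optimization.

**Future work** could address the limits of our results. We prove failure only up to time $D^\varepsilon$, and make no claim about later times. We do not cover $k>1$ with a fixed number of actions. We treat one planted feature and Gaussian noise, and have not optimized the exponent $1/100$.

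# Appendix

## A Related Work

**Self-Predictive Dynamics.** For one transition matrix, Voelcker et al. (2024) study the stability of invariant subspaces, and Senge (2026) reports the limit from almost every start. Khetarpal et al. (2024) note that BYOL-AC may reach a suboptimal critical point. We know of no earlier noise threshold for these ODEs.

**Spiked Tensors.** The $T_a$ form an $n\times n\times d$ spiked tensor (Montanari and Richard, 2014), and $\sum_aT_a^2$ is the Gram matrix of an unfolding. The scale $\sqrt d$ is familiar from unfolding (Ben Arous, Huang and Huang, 2021; Lebeau et al., 2024) and from multi-layer networks (Lei et al., 2024). Bandeira et al. (2024) and Yang et al. (2026) give sharp spectral thresholds for related matrix models.

**Local Algorithms.** A gap between likelihood, spectral and local methods is well known in tensor PCA. Ben Arous, Gheissari and Jagannath (2020) prove recovery by gradient flow above a critical exponent. Below it, they prove failure of Langevin dynamics from Gibbs initializations and conjecture failure from uniform ones. Dependence on the seed through the initial *overlap* appears in Huang et al. (2022) and Ben Arous, Gerbelot and Piccolo (2024). Here the deciding quantity is the initial *predictor*, and we prove both directions from a uniform start, with the exact constant.

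The closest idea is that of Sarao Mannelli et al. (2019). They predict, by methods of statistical physics, that gradient flow in a matrix-tensor model succeeds when the states reached on pure noise become unstable towards the signal. We prove a mechanism of this kind for BYOL-AC, where those states remember the seed.

**Techniques.** The scalar functions in Section C.3 are those of the spherical two-spin model (Cugliandolo and Dean, 1995; Ben Arous, Dembo and Guionnet, 2001). Lemma 2 uses the polynomial method of Chen et al. (2024).

## B Additional Intuition on Theory

**On the model.** Let $V$ map $\mathbb R^n$ isometrically onto $\mathbf 1^\perp\subset\mathbb R^{n+1}$. For small $\iota>0$, the matrices $\mathbf 1\mathbf 1^T/(n+1)+\iota VT_aV^T$ are symmetric and stochastic. Their centered representations $V\Phi$ follow Eq. 1 after a rescaling of time.

If a fixed budget of transitions is split among $d$ actions, the noise variance in each estimated matrix is proportional to $d$ divided by the budget. Heuristically, $\beta^2$ is therefore proportional to the total sample size, with no further factor of $d$. Our theorems concern only the Gaussian model.

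**On the threshold.** For $k=1$, the ODE is a power method for $\sum_aP_aT_a$. If $P/\|P\|$ stays at $\omega$, this matrix is proportional to a GOE matrix plus a spike of size $\langle s,\omega\rangle$. It has an outlier above the bulk exactly when $\langle s,\omega\rangle>1$.

The difficulty is to keep $P/\|P\|$ frozen for longer than $\log n$. A plain Grönwall bound grows exponentially and cannot do this. Lemma 3 shows that the gain from changing the predictors is asymptotically offset by the cost of moving the representation, so errors grow only polynomially.

## C Proofs

### C.1 Conventions and Gaussian Bounds

By a rotation of $\mathbb R^n$, we take $\Phi_0$ to be the first $k$ coordinate vectors and $q$ to be uniform on the sphere, independent of $W$. An orthogonal mixing of the actions preserves the ODE, $f$, $\sum_aT_a^2$, $\Sigma$ and the law of $W$. We therefore take $s=(\beta,0,\dots,0)$.

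We write $m=\Phi^Tq$ and $P^W_a=\Phi^TW_a\Phi$. All estimates below hold with high probability, and $C$ denotes a constant that may change between occurrences.

For $d\le n$, a net argument bounds $\sum_a\omega_a\,x^TW_ay$ by a constant, uniformly over unit vectors $\omega,x,y$. Hence
$$
\Big\|\sum_aW_aXM_a\Big\|\le C\|X\|\|M\|,\qquad \|(X^TW_aY)_a\|\le C\|X\|\|Y\|. \tag{3}
$$
In particular, for every orthonormal $\Phi$,
$$
\big|\sqrt{f}-\beta|m|^2\big|\le\|P^W\|\le C. \tag{4}
$$

For a tuple $M$ of symmetric $k\times k$ matrices, define the self-adjoint operator $H_MX=\sum_aW_aXM_a$ on $\mathbb R^{n\times k}=\mathbb R^n\otimes\mathbb R^k$.

**Lemma 1 (Gaussian Bound; Bandeira et al., 2023).** *Let $M$ be deterministic with bounded norm, and let $Z\succ0$ be a deterministic operator. With probability at least $1-e^{-x^2}$,*
$$
H_M\preceq Z^{-1}+\mathbb E[H_MZH_M]+C\big(n^{-1/4}\log^{3/4}n+xn^{-1/2}\big)I.
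$$

This is their Theorem 2.1 combined with the formula of Lehner (1999), their Lemma 2.4. We apply these to $H_M-Z^{-1}-\mathbb E[H_MZH_M]$, whose parameters satisfy $\sigma\le C$ and $\sigma_*\le v\le Cn^{-1/2}$.

### C.2 Proof of Theorem 1

*Part 1.* If $\beta\to\infty$, Eq. 4 gives the claim, so let $\beta$ be bounded. For a $k\times k$ matrix $Z_1\succ0$, apply Lemma 1 with
$$Z=(I-qq^T)\otimes Z_1+\sqrt n\,qq^T\otimes I.$$
Since $\mathbb E[W_aAW_a]=(\operatorname{Tr}(A)I+A^T)/n$, we obtain, for any fixed $\epsilon>0$ and all orthonormal $\Phi$,
$$
\langle P^W,M\rangle\le\operatorname{Tr}\big(Z_1^{-1}(I-mm^T)\big)+\operatorname{Tr}\Big(Z_1\sum_aM_a^2\Big)+\epsilon,
$$
with probability $1-e^{-\Omega(n)}$. By Eq. 3 and a net of size $e^{O(d)}$, this holds simultaneously for $M$ in any fixed ball and $Z_1$ in any compact set of positive definite matrices.

Take $M=P$ and $\Lambda=\sum_aP_a^2$. Rotate the columns of $\Phi$ so that $m=\sqrt x\,e_1$. Then $f=\langle P^W,P\rangle+\beta x(P_1)_{11}$ and $(P_1)_{11}\le\sqrt{\Lambda_{11}}$. Optimizing over diagonal $Z_1$ gives
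$$
f\le\big(2\sqrt{1-x}+\beta x\big)\sqrt{\Lambda_{11}}+2\sum_{i>1}\sqrt{\Lambda_{ii}}+o(1).
$$
As $f=\operatorname{Tr}\Lambda$, Cauchy–Schwarz yields
$$f\le(2\sqrt{1-x}+\beta x)^2+4(k-1)+o(1).$$
The function $2\sqrt{1-x}+\beta x$ has the unique maximizer $(1-\beta^{-2})_+$. Its maximum is $2$ for $\beta\le1$ and $\beta+1/\beta$ otherwise. This is also the limit of the top eigenvalue of $T_1$, and the next $k-1$ eigenvalues tend to $2$ (Benaych-Georges and Nadakuditi, 2011). The top $k$ eigenvectors of $T_1$ thus attain the maximum of the bound, which proves the claim.

*Part 2.* For a fixed unit vector $\phi$, the quantity $\sum_a|W_a\phi|^2$ is a sum of $nd$ independent squared Gaussians of variance at most $2/n$. Its mean is $d(1+1/n)$. Bernstein's inequality and a net give $\|\sum_aW_a^2-dI\|_{\rm op}\le C\sqrt d$. Hence
$$\sum_aT_a^2=dI+\beta^2qq^T+O(\sqrt d+\beta)$$
in operator norm, and the error is $o(\beta^2)$. ∎

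### C.3 A Reference Trajectory

Fix a horizon $t_*\in[\log^2n,D^\varepsilon]$ and consider only $t\le t_*$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le t_*^CB$. In Sections C.3–C.6 the exponent $C$ depends only on $k$. We choose $\varepsilon$ so small that each of these factors $t_*^C$ is at most $D^{1/1000}$. We have
$$c_0\prec\sqrt{d/n}\prec c_0,\qquad \|\Sigma\|\prec1,\qquad \beta\le C\sqrt d.$$

**The frozen direction.** We choose a symmetric tuple $U$, depending only on $\mathring P$, such that
$$
\sum_aU_a^2=I,\qquad \|U-\mathring P/c_0\|\prec D^{-1/2},\qquad U_1=0\ \text{ in Regime I}.
$$
In Regime II, take $U=\mathring P/c_0$. In Regime I, let $(E_i)$ be an orthonormal basis of the symmetric $k\times k$ matrices, so that $\sum_iE_i^2=\frac{k+1}2I$. Write $\mathring P_a=\sqrt{2/n}\sum_i\mathsf g_{ai}E_i$, where $\mathsf g$ is standard Gaussian. Let $O$ be the polar factor of $\mathsf g$ with its first row set to zero, and put $U_a=\sqrt{2/(k+1)}\sum_iO_{ai}E_i$. The error bound follows from $\mathsf g^T\mathsf g/d=I+O_\prec(d^{-1/2})$. We set $H=H_U$.

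**The clock.** Let $h(\tau)$ be the moment generating function of the semicircle law on $[-2,2]$. Put $z(\tau)=h(2\tau)^{1/2}$ and $c=z'/z$. Then $c$ and $c'/2$ are the mean and variance of the semicircle law tilted by $e^{2\tau x}$. Laplace's method gives
$$
z\asymp\frac{e^{2\tau}}{(1+\tau)^{3/4}},\qquad 0<2-c\le\frac C{1+\tau},\qquad 0<c'\le\frac C{(1+\tau)^2}.
$$
Also $c'=2+O(\tau)$ and $c\asymp\min(\tau,1)$.

Define $\tau(t)$ by $\tau(0)=0$ and $\dot\tau=w:=c_0+c(\tau)$. Then $\tau\le3t$ and $t\le C(\log n+\tau)$. Dots denote derivatives in $t$, and primes on functions denote derivatives in $\tau$. Put
$$
\tilde\Phi(\tau)=\frac{e^{\tau H}\Phi_0}{z(\tau)},\qquad \mathcal U(\tau,\sigma)=\frac{z(\sigma)}{z(\tau)}e^{(\tau-\sigma)H}.
$$
Thus $\mathcal U$ is the propagator of $X'=(H-c)X$.

**The free model.** Call $q$ and the columns of $\Phi_0$ the *roots*. Let $\mathcal F$ be the Hilbert space with an orthonormal basis of strings $a_1\cdots a_jr$, where $j\ge0$, the $a_i$ are actions, and $r$ is a root. Let $\ell_a$ prepend the letter $a$. In the free model we replace $\mathbb R^n$ by $\mathcal F$ and $W_a$ by $\ell_a+\ell_a^*$.

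A *test quantity* is an inner product $\langle Z,A_1\cdots A_jZ'\rangle$ with $j\le10$, where $Z$ and $Z'$ have the form $re_i^T$ for a root $r$. Each factor $A_i$ is one of the following:

- $H$, or right multiplication by a $k\times k$ matrix unit;
- left multiplication by some $W_a$, at most twice in total;
- $e^{\tau(H-2)}$ with $\tau\in[0,D]$, at most three times in total.

**Lemma 2 (Transfer).** *With high probability, $\|H\|_{\rm op}\le2+n^{-1/5}$, and every test quantity is within $D^{-8}$ of its value in the free model.*

*Proof.* Keeping $U$ fixed, resample the top-left $k\times k$ block of each $W_a$. The new matrices are independent of $U$, and $H$ changes by $O_\prec(\sqrt{d/n})$. Lemma 1 with $Z=I$ and $M=\pm U$ now gives the norm bound.

Next, replace $q$ by its normalized projection onto $\Phi_0^\perp$, round all times to multiples of $D^{-9}$, and replace each exponential by its Taylor polynomial of degree $\lceil100D\rceil$. This polynomial is within $e^{-D}$ of $e^{\tau(x-2)}$ for $|x|\le3$, and is bounded by $e^{D(|x|+2)}$ everywhere. These changes, including the resampling, alter a test quantity by $O(D^{-9})$. Conditioning on $U$ and $q$, we may take the roots to be coordinate vectors.

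Fix one of the resulting quantities. Keep $d$ and $U$ fixed and let the dimension $n'$ vary. By Wick's formula, the mean square difference from the free value equals $R(1/n')$, where $R$ is a polynomial of degree at most $CD$. Asymptotic freeness (Voiculescu, 1991) and orthogonal invariance give $R(0)=0$. Integrating the tail bound of Lemma 1 gives $|R(1/n')|\le C$ for all $n'\ge n_0:=\lceil D^5\rceil$.

On $[0,1/n_0]$, Markov's polynomial inequality gives $\sup|R'|\le CD^7\sup|R|$. The points $1/n'$ are $D^{-10}$-dense in this interval. Hence $\sup|R|\le C+CD^{-3}\sup|R|$, so $\sup|R|\le C$ and $R(1/n)\le CD^7/n$.

There are at most $CD^{32}$ rounded quantities. Chebyshev's inequality at level $D^{-9}$ bounds the total failure probability by $CD^{57}/n\to0$. ∎

**Computations in the free model.** Write $H=L+L^*$, where $LX=\sum_a\ell_aXU_a$. Since $\sum_aU_a^2=I$, the operator $L$ is an isometry. If $L^*Z=0$, then $H$ acts on the orthogonal sequence $Z,LZ,L^2Z,\dots$ as the adjacency operator of the half-line. Its spectral measure at the endpoint is the semicircle law. Therefore
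$$
\langle Z',e^{\tau H}Z\rangle=h(\tau)\langle Z',Z\rangle\qquad\text{for }Z,Z'\in\ker L^*. \tag{5}
$$
This applies in particular to matrices of the form $qy^T$.

By induction, $(L^i\Phi_0)^T(L^j\Phi_0)=\delta_{ij}I$, and $\ell_a^*L^j\Phi_0=(L^{j-1}\Phi_0)U_a$ for $j\ge1$. Since $\tilde\Phi$ is a scalar combination of the $L^j\Phi_0$, we get $\ell_a^*\tilde\Phi=(L^*\tilde\Phi)U_a$ and $\tilde\Phi^TL^*\tilde\Phi=\frac c2I$. Consequently
$$
\tilde\Phi(\tau)^T\tilde\Phi(\sigma)=\frac{h(\tau+\sigma)}{z(\tau)z(\sigma)}I,\qquad \tilde\Phi^TW_a\tilde\Phi=cU_a,\qquad \|(H-c)\tilde\Phi\|^2=\frac{kc'}2. \tag{6}
$$

Suppose $U_1=0$. Then $H$ never adds or removes the letter $1$, and $W_1\tilde\Phi Y=\ell_1\tilde\Phi Y\in\ker L^*$ for every $k\times k$ matrix $Y$. Eqs. 5 and 6 give
$$
\tilde\Phi(\tau)^TW_1\,\mathcal U(\tau,\sigma)\big[W_a\tilde\Phi(\sigma)Y\big]=\tfrac12\delta_{a1}K(\tau,\sigma)Y,\qquad K(\tau,\sigma):=\frac{2h(\tau-\sigma)h(\tau+\sigma)}{h(2\tau)}. \tag{7}
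$$
The left side vanishes if the bracket is replaced by $\tilde\Phi(\sigma)Y$ or by $qy^T$.

**Back to finite $n$.** By Lemma 2, Eqs. 6 and 7 hold entrywise up to $O(D^{-7})$. So do the $\tau$-derivatives of the identities for $\tilde\Phi^T\tilde\Phi$ and $\tilde\Phi^TW_a\tilde\Phi$. For $\tau\le1$ we integrate these derivatives from the exact initial values $I$ and $\mathring P_a$. It follows that $\hat\Phi=\tilde\Phi(\tilde\Phi^T\tilde\Phi)^{-1/2}$ satisfies
$$
\hat\Phi=\tilde\Phi+O(wD^{-6}),\qquad \hat\Phi'=(H-c)\hat\Phi+O(D^{-6}),\qquad \|P^W(\hat\Phi)-wU\|\prec wD^{-1/2}.
$$
Let $F(\Phi)=\sum_a\big(W_a\Phi P_a^W-\Phi(P_a^W)^2\big)$ be the vector field on pure noise. Substituting these estimates gives
$$
\Big\|\frac{\mathrm d}{\mathrm dt}\hat\Phi-F(\hat\Phi)\Big\|\prec wD^{-1/2},\qquad \|F(\hat\Phi)\|\le\frac{Cw}{1+\tau}. \tag{8}
$$

### C.4 Stability of the Reference Trajectory

**Lemma 3 (Marginal Stability).** *For $X\in\mathbb R^{n\times k}$, put $b_a=\tilde\Phi^TW_aX$ and $Y=\tilde\Phi^TX$. With high probability, for all $X$, all $\tau\le3t_*$ and all $\eta\in[1/t_*,1]$,*
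$$
\|b\|^2\le\langle X,(2-H)X\rangle+C\Big(\frac1{1+\tau}+\eta\Big)\|X\|^2+\frac C\eta\|Y\|^2.
$$

*Proof.* We first work in the free model. With $Y_1=(L^*\tilde\Phi)^TX$, we have $\tilde\Phi^T\ell_a^*X=b_a-U_aY_1$. Using $\sum_a\|\ell_a^*X\|^2\le\|X\|^2$ and $\sum_aU_a^2=I$,
$$
\begin{aligned}
\langle X,(2-H)X\rangle&\ge\sum_a\|\ell_a^*X-XU_a\|^2\ge\sum_a\|b_a-U_aY_1-YU_a\|^2\\
&\ge\sum_a\|b_a-U_aY_1\|^2-2\|X\|\|Y\|\\
&\ge\|b\|^2-\Big\|\sum_aU_ab_a\Big\|^2-2\|X\|\|Y\|.
\end{aligned}
$$
Moreover $\sum_aU_ab_a=(H\tilde\Phi)^TX$. By Eq. 6, its norm is at most $C\|X\|/(1+\tau)+2\|Y\|$. This proves the inequality in the free model.

To transfer it, write it as $A+\mathcal V^*J\mathcal V\succeq0$. Here $\mathcal VX=(Y,b)$, $J=\operatorname{diag}(C\eta^{-1}I,-I)$, and $A=2+\zeta-H$ with $\zeta=C((1+\tau)^{-1}+\eta)\ge1/t_*$. This is equivalent to $\Gamma^{1/2}J\Gamma^{1/2}\succeq-I$, where
$$
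\Gamma=\mathcal VA^{-1}\mathcal V^*=\int_0^\infty e^{-\zeta\sigma}\,\mathcal Ve^{\sigma(H-2)}\mathcal V^*\,\mathrm d\sigma.
$$
The matrix $\Gamma$ has size $(d+1)k^2$ and operator norm $\prec1$. The integral over $\sigma>D$ is smaller than any power of $1/D$. By Lemma 2, the free and finite versions of $\Gamma$ therefore differ by at most $D^{-6}$ in operator norm. Their square roots differ by at most $D^{-3}$.

At finite $n$ we conclude that $A+\mathcal V^*J\mathcal V\succeq-D^{-2}A$. This error is absorbed by increasing $C$. ∎

Write $\rho=\big((1+\tau)/(1+\sigma)\big)^C$, where $\tau$ is the current clock time and $\sigma$ is the clock time of the integration variable. Then $\|\mathcal U(\tau,\sigma)\|_{\rm op}\le C\rho\prec1$.

**Lemma 4 (Polynomial Error Growth).** *Let $\Phi^1,\Phi^2$ be orthonormal curves starting at $\Phi_0$, with $\dot\Phi^i=F(\Phi^i)+R^i$. If $\int_0^t\max_i\|\Phi^i-\hat\Phi\|\,\mathrm dt'\le1$, then*
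$$
\|\Phi^1_t-\Phi^2_t\|\le Cw(t)\int_0^t\rho\,\frac{\|R^1-R^2\|}{w}\,\mathrm dt'.
$$

*Proof.* Let $\eta=1/t_*+\max_i\|\Phi^i-\hat\Phi\|$ and $\Phi=\Phi^2$. By Eq. 3, the first two derivatives of $F$ are bounded on bounded sets. We claim that every tangent vector $\delta$ at $\Phi$ satisfies
$$
\langle\delta,\partial F[\delta]\rangle\le\Big(c'+\frac{Cw}{1+\tau}+C\eta\Big)\|\delta\|^2. \tag{9}
$$
We may assume $\eta\le1$. Write $\delta=X+\Phi\Omega$, with $\Phi^TX=0$ and $\Omega$ skew. Differentiating $F(\Phi O)=F(\Phi)O$ and $\Phi^TF(\Phi)=0$ gives $\partial F[\Phi\Omega]=F\Omega$ and $\Phi^T\partial F[X]=-X^TF$. The terms involving $\Omega$ are thus at most $2\|F(\Phi)\|\|\delta\|^2$, which Eq. 8 controls.

With $V_a=\Phi^TW_aX$, the remaining term is
$$
\langle X,\partial F[X]\rangle=\sum_a\big\langle X,W_aXP_a^W-X(P_a^W)^2\big\rangle+\frac12\sum_a\|V_a+V_a^T\|^2.
$$
The last sum, including its factor $\frac12$, is at most $2\|V\|^2$.

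- For $\tau\le1$, both $\|P^W\|$ and $\|\Phi-\Phi_0\|$ are $O(w+\eta)$. By Lemma 2, the Gram matrix of the $dk$ columns of the matrices $W_a\Phi_0$ is $I+O(D^{-6})$ in operator norm. The expression is therefore at most $(2+Cw+C\eta)\|X\|^2$, and $2\le c'+Cw$.
- For $\tau\ge1$, we have $w\asymp1$ and $P^W=2U+O(1/\tau+\eta)$. The first sum is $-2\langle X,(2-H)X\rangle+O(1/\tau+\eta)\|X\|^2$. In Lemma 3 we have $\|Y\|+\|b-V\|\le C\eta\|X\|$. The whole expression is therefore at most $C(1/\tau+\eta)\|X\|^2$.

This proves Eq. 9. The difference $\Phi^1-\Phi^2$ is tangent up to a quadratic error. So the same rate bounds $\langle\Phi^1-\Phi^2,F(\Phi^1)-F(\Phi^2)\rangle/\|\Phi^1-\Phi^2\|^2$. Finally,
$$c'=\frac{\mathrm d}{\mathrm dt}\log w,\qquad \frac w{1+\tau}=\frac{\mathrm d}{\mathrm dt}\log(1+\tau),\qquad\int_0^t\eta\le2.$$
Grönwall's inequality concludes the proof. ∎

**Lemma 5 (Pure Noise).** *Let $\Psi$ solve $\dot\Psi=F(\Psi)$ from $\Phi_0$, and let $P^\Psi=P^W(\Psi)$. Uniformly for $t\le t_*$,*
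$$
\|\Psi-\tilde\Phi\|+\|P^\Psi/w-U\|+\|\beta P_1^\Psi/w-\Sigma\|\prec D^{-1/2}.
$$

*Proof.* Lemma 4 and Eq. 8 give $\|\Psi-\hat\Phi\|\prec wD^{-1/2}$ for as long as the hypothesis of Lemma 4 holds. By continuity it holds up to $t_*$. This bounds the first two terms.

It also shows that $E=P^\Psi/w-\mathring P/c_0$ has norm $\prec D^{-1/2}$. At each time, the law of $E$ is invariant under orthogonal mixing of the actions. Hence $\|E_1\|\le d^{-1/2}(\log n)\|E\|$, except with probability $e^{-\Omega(\log^2n)}$. A time grid of polynomial size makes this uniform, with an additional error $1/n$. Since $\beta\le C\sqrt d$, the last bound follows. ∎

### C.5 Equations for the Overlap

The vector $q$ is independent of $W$. Concentration on the sphere and a time grid give
$$
|Z^Tq|\prec n^{-1/2}(\|Z\|+1/n) \tag{10}
$$
simultaneously for $Z=\tilde\Phi$, $\Psi-\tilde\Phi$, $\mathcal U(\tau,\sigma)[\Psi(\sigma)Y]$ and $\mathcal U(\tau,\sigma)[W_a\Psi(\sigma)Y]$, where $Y$ is a matrix unit.

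Let $\Phi$ solve Eq. 1, and put
$$
\delta=\Phi-\Psi,\qquad \xi=\frac{\|\delta\|+\beta|m|^2}w,\qquad \Delta=\frac{P-P^\Psi}w,\qquad N=\beta\Delta_1,\qquad S=\frac{\beta P_1}w.
$$
We write $\kappa$ for any quantity $\prec D^{-1/2}$. By Eq. 3 and Lemma 5, $\|\Delta\|\le C\xi$ and $S=\Sigma+N+O(\kappa)$.

The equations below hold as long as $\xi\le1$ and $\int\|\delta\|\,\mathrm dt\le1/2$. Every continuity argument that uses them strictly improves both conditions.

We have $\dot\Phi=F(\Phi)+(I-\Phi\Phi^T)\big(wq(Sm)^T+\beta W_1\Phi mm^T\big)$. Lemma 4 therefore gives
$$
\|\delta\|\le Cw\int_0^t\rho\,\big(|Sm|+\beta|m|^2/w\big)\,\mathrm dt'. \tag{11}
$$
Next, subtract the equations for $\Phi'$ and $\Psi'$, and use $P/w=U+O(\kappa+\xi)$. With $\Theta=\sum_a(P_a^2-(P_a^\Psi)^2)/w=O(\xi)$, Duhamel's formula gives
$$
\delta(\tau)=\int_0^\tau\mathcal U(\tau,\sigma)\Big[q(Sm)^T+\sum_aW_a\Psi\Delta_a-\Psi\Theta+O(\kappa\xi+\xi^2)\Big]\mathrm d\sigma. \tag{12}
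$$
Now $m=\Psi^Tq+\delta^Tq$. By Eq. 5, Lemma 2 and Eq. 10,
$$
m(\tau)=\tilde\Phi(\tau)^Tq+\int_0^\tau\frac{z(\sigma)}{z(\tau)}h(\tau-\sigma)(\Sigma+N)m\,\mathrm d\sigma+\mathcal E(\tau), \tag{13}
$$
where
$$
|\mathcal E(\tau)|\le\kappa\Big(n^{-1/2}+\sup_{[0,\tau]}\big(|m|+|Nm|+\xi\big)\Big)+C\int_0^\tau\rho\,\xi^2\,\mathrm d\sigma. \tag{14}
$$

To solve Eq. 13, let $A_+$ be the adjacency operator of the half-line $\{0,1,\dots\}$, and put
$$h_x(\tau)=\big\langle e_0,e^{\tau(A_++xe_0e_0^T)}e_0\big\rangle.$$
Duhamel's formula gives $h_x=h+x\,h*h_x$, where $*$ is convolution on $[0,\tau]$. Since $A_+$ has nonnegative entries, $h_x$ is positive and increasing in $x$.

For $x\le1$, the spectrum of $A_++xe_0e_0^T$ lies in $(-\infty,2]$, so $h_x\le e^{2\tau}$. For $x>1$, there is exactly one eigenvalue above $2$, with eigenvector $(x^{-j})_{j\ge0}$. Thus
$$
0\le h_x(\tau)-(1-x^{-2})e^{(x+1/x)\tau}\le x^{-2}e^{2\tau}. \tag{15}
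$$
Define $h_\Sigma$ by functional calculus. Eq. 13 becomes
$$
zm=\psi+h_\Sigma*(\Sigma\psi+zNm),\qquad \psi=z\,(\tilde\Phi^Tq+\mathcal E). \tag{16}
$$

### C.6 Proof of Theorem 2

Take $t_*=D^\varepsilon$. Consider the bounds
$$|m|\le n^{-1/2}D^{1/10},\qquad\xi\le n^{-1/3}.$$
They hold initially, since $|m(0)|\prec n^{-1/2}$ and $\beta/w\le\beta/c_0\prec\sqrt n$.

While they hold, $\|N\|\le C\beta\xi\le D^{-1}$. Eq. 11 then gives $\xi\prec n^{-1/2}D^{1/5}$, and Eq. 14 gives $|\mathcal E|\prec n^{-1/2}D^{-3/10}$.

If $\lambda_{\max}(\Sigma)\le1$, then $\|h_\Sigma(\tau)\|_{\rm op}\le e^{2\tau}$. Eqs. 10 and 16 yield $|m|\prec n^{-1/2}$, and then Eq. 11 yields $\xi\prec n^{-1/2}$. Both bounds are strictly improved, so they hold up to $t_*$.

Consequently $P/w=U+O_\prec(D^{-1/2})$ throughout, which proves the claim about the predictors. Finally, $f=kw^2+o(1)$, and $w=2+o(1)$ for $t\ge\log^2n$. ∎

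On $\tau\le1$, the same argument applies whenever $\|\Sigma\|$ is bounded. It gives $|m|+\xi\prec n^{-1/2}$ there.

### C.7 Proof of Theorem 3

Take $t_*=\log^2n$, so that $\prec$ hides only powers of $\log n$. Let $x=\lambda_{\max}(\Sigma)\ge1+\gamma$, with unit eigenvector $v$, and put $\lambda=x+1/x$.

In Regime I we have $nc_0^2/d\to k+1$ in probability. Hence
$$
\Sigma\to\theta G_k/\sqrt{k+1}\quad\text{in distribution}. \tag{17}
$$
We may therefore assume $\theta>0$ in that regime, so that $\beta\asymp D^{1/2}$. Discarding an event of arbitrarily small probability, we also assume that $\|\Sigma\|$ is bounded and that $x$ is separated from the other eigenvalues by a constant. Auxiliary constants may depend on these bounds. The time and overlap bounds that we obtain in Regime I will not.

Write $m=gu$, where $g(\tau)=e^{\lambda\tau}/z(\tau)$. Then $g(0)=1$ and $g'/g=\lambda-c\ge\lambda-2>0$. Put $j(\tau)=e^{-\lambda\tau}h_\Sigma(\tau)$. This matrix is positive definite. By Eq. 15, its top eigenvector is $v$, with eigenvalue $j_1(\tau)\in[1-x^{-2},1]$. Eq. 16 becomes
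$$
u=u^0+j*(Nu)+O\Big(\frac{|\mathcal E|}g+\int_0^\tau\frac{|\mathcal E|}g\Big), \tag{18}
$$
where $u^0$ is the contribution of $\tilde\Phi^Tq$.

**Step 1: linear growth.** By Eqs. 10 and 15 and the spectral gap, there is a constant $\gamma'>0$ such that
$$
u^0(\tau)=yv+O_\prec(n^{-1/2}e^{-\gamma'\tau}),\qquad y=(x-1/x)\,q^T\big[(\lambda-H)^{-1}\Phi_0\big]v.
$$
The vector $[(\lambda-H)^{-1}\Phi_0]v$ is bounded and independent of $q$. By Eq. 6 and Lemma 2, its inner product with $\Phi_0v$ is
$$\int_0^\infty e^{-\lambda\sigma}h(\sigma)\,\mathrm d\sigma+o(1)=1/x+o(1).$$
Hence $n^{-1/2}\prec|y|\prec n^{-1/2}$. We choose the sign of $v$ so that $y>0$.

Let $\tau_1=\log n/(10\lambda)$, so that $g(\tau_1)\le n^{1/10}$. Section C.6 covers $\tau\le1$. On $[1,\tau_1]$, suppose that $|u|\le n^{-1/2}D^{1/10}$ and $\xi\le n^{-1/3}$. Then $\|N\|\le D^{-1}$, and Eqs. 11 and 14 give
$$\xi\prec n^{-1/2}+\sup_{[0,\tau]}|m|,\qquad |\mathcal E|/g\prec n^{-1/2}D^{-3/10}.$$
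Eq. 18 then strictly improves both suppositions. Therefore
$$
|u|\prec y,\qquad \xi\prec yg,\qquad \|N\|\le D^{-1}\qquad\text{on }[0,\tau_1].
$$
Let $\epsilon=D^{-\gamma''}$, for a small enough constant $\gamma''>0$. For $\tau\ge\tau_1$, Eq. 18 now reads
$$
u(\tau)=yv+\int_{\tau_1}^\tau j(\tau-\sigma)Nu\,\mathrm d\sigma+O\Big(\epsilon y+\frac{|\mathcal E|}g+\int_{\tau_1}^\tau\frac{|\mathcal E|}g\Big). \tag{19}
$$

**Step 2: conclusion in Regime II.** For a small constant $\eta>0$, define $\tau_2$ by $yg(\tau_2)=\eta$. Then $\tau_2\le\log n/(\lambda-2)\le C\tau_1$. So $\rho\le C$ whenever both of its arguments lie in $[\tau_1,\tau_2]$.

On this interval, suppose that $|u|\le2y$. Since $\beta$ is fixed, $\|N\|\le C\xi$ and $\|S\|\le C$. As $g$ grows exponentially, Eq. 11 gives $\xi\le Cyg+O_\prec(yg(\tau_1))$. Hence
$$
\xi\le Cyg+n^{-1/3},\qquad \xi^2\le Cyg\,(yg+n^{-1/3}).
$$
Eq. 14 gives $|\mathcal E|/g\le\kappa y+Cy^2g$. Eq. 19 then gives $|u-yv|\le(C\eta+o(1))y$, with $C$ independent of $\eta$. For small $\eta$ this closes the continuity argument, and $yg/2\le|m|\le2yg$.

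Thus $|m|$ rises from at most $\eta/4$ to at least $\eta/2$ in a time interval of bounded length. Since $\dot f\ge4|\dot m|^2$, the objective gains at least $\eta^2/C$ during that interval. At $\tau_1$ it was already $4-o(1)$. So $f\ge4+\eta^2/C$ from $\tau_2$ onwards.

Eq. 4 and Theorem 1 for pure noise give $\sqrt f\le2+o(1)+\beta|m|^2$. The overlap therefore stays above a positive constant. This proves the theorem in Regime II. The remaining steps concern Regime I.

**Step 3: the feedback is positive.** Put $\mu=\beta m$ and $B=D^{1/100}$. Let $\tau_2$ now be the first time at which $|\mu|=B$, and work before this time. Suppose that $\|N\|\le B^3$, and let $\bar u=y+\sup_{[0,\tau]}|u|$. Eqs. 11 and 14 give
$$
\xi\prec\min\big(B^3g\bar u,\ B^4/\beta\big),\qquad |\mathcal E|/g\prec B^7D^{-1/2}\bar u. \tag{20}
$$
By the definition of $N$ and Lemma 5,
$$wN=\mu\mu^T+\beta\big(\tilde\Phi^TW_1\delta+\delta^TW_1\tilde\Phi\big)+O\big(\beta(\kappa+\xi)\xi\big).$$
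Insert Eq. 12, replace $\Psi$ by $\tilde\Phi$, and apply Eq. 7. The integral over $[0,\tau_1]$ is $\prec D^{-1}$. We obtain
$$
wN(\tau)=\mu\mu^T+\int_{\tau_1}^\tau K(\tau,\sigma)N(\sigma)\,\mathrm d\sigma+O_\prec(B^8D^{-1/2}). \tag{21}
$$
The kernel satisfies $0\le K\le C$. The Catalan identity $h'=h*h$ gives $\int_0^\tau K\,\mathrm d\sigma=c(\tau)\le w$. Consequently
$$
w\tau-\int_{\tau_1}^\tau K(\tau,\sigma)\,\sigma\,\mathrm d\sigma\ge\int_0^\tau K(\tau,\sigma)(\tau-\sigma)\,\mathrm d\sigma\ge\frac{c^2}{2\sup K}\ge\frac1C.
$$
By comparison with the function $\tau\mapsto\tau$, a source of norm at most $1$ in Eq. 21 produces a solution of norm at most $C\tau$.

Let $N_+$ solve Eq. 21 without its error term. Then $\|N_+\|\prec B^2$ and $\|N-N_+\|\le D^{-1/3}$. This strictly improves the supposition $\|N\|\le B^3$. By the Neumann series, $N_+(\tau)$ is $\mu\mu^T/w$ plus a nonnegative combination of the matrices $\mu(\sigma)\mu(\sigma)^T$ with $\sigma\in[\tau_1,\tau]$. Eqs. 19 and 20 become
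$$
u(\tau)=yv+\int_{\tau_1}^\tau j(\tau-\sigma)N_+u\,\mathrm d\sigma+O(\epsilon\bar u). \tag{22}
$$

We next show that $u$ stays aligned with $v$. Let $u_\perp$ be its component orthogonal to $v$, and put
$$
r(\tau)=y+\int_{\tau_1}^\tau v^TN_+u\,\mathrm d\sigma,\qquad \alpha=\sqrt\epsilon\,\big(1+\log(r/y)\big).
$$
Suppose that $0<\alpha\le1$ and $|u_\perp|\le\alpha\,v^Tu$ on $[\tau_1,\tau]$. These conditions hold strictly at $\tau_1$.

The values of $u$ on this interval have nonnegative inner products. So $N_+u$ is a nonnegative combination of present and past values of $u$. It follows that $r$ and $\alpha$ are nondecreasing, and that $|(N_+u)_\perp|\le\alpha r'$.

Eq. 22 now gives $\bar u\prec r$ and $|u|\asymp v^Tu\asymp r$. Since $|u|\le1$, we get $\alpha\prec\sqrt\epsilon$. Eq. 22 also gives
$$
\begin{aligned}
\alpha(\tau)\,v^Tu-|u_\perp|&\ge\alpha(\tau)y+\int_{\tau_1}^\tau j_1(\tau-\sigma)\big(\alpha(\tau)-\alpha(\sigma)\big)\,\mathrm dr(\sigma)-O_\prec(\epsilon r)\\
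&\ge(1-x^{-2})\sqrt\epsilon\,r-O_\prec(\epsilon r)>0.
\end{aligned}
$$
The second line uses the identity $y(1+\log(r/y))+\int_y^r\log(r/p)\,\mathrm dp=r$. The alignment therefore persists up to $\tau_2$.

In particular $|m|\ge yg/C$, so $\tau_2\le\log n/(\lambda-2)$. This lies within the horizon. We also have $\sup_{[0,\tau_2]}|m|\prec|m(\tau_2)|$, and
$$
\int_{\tau_1}^{\tau_2}\beta^2|m|^3\le C\int_{\tau_1}^{\tau_2}|N_+m|\le Cg(\tau_2)r(\tau_2)\le C|m(\tau_2)|.
$$
Since $\beta|m|^2\le|m|+\beta^2|m|^3$, Eq. 11 yields $\|\delta(\tau_2)\|\prec|m(\tau_2)|$.

**Step 4: full recovery.** We return to the time $t$ and put $\nu=\beta|m|$. Starting from $\tau_2$, suppose that
$$\nu\ge B,\qquad\|\delta\|\le B^{1/2}|m|,\qquad|m|^2\le1-B^{-1/4}.$$
Eq. 3, Lemma 5 and Eq. 10 give
$$
\beta P_1=\mu\mu^T+O(B^{-1/2}\nu^2),\qquad \|P\|\le C\nu,\qquad \|(q^TW_a\Phi)_a\|\le CB^{1/2}|m|.
$$
From Eq. 1,
$$\dot m^T=(1-|m|^2)\,m^T\beta P_1+\sum_a\big(q^TW_a\Phi-m^TP_a^W\big)P_a.$$
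Therefore
$$
\frac{\mathrm d}{\mathrm dt}|m|\ge\big(1-|m|^2-CB^{-1/2}\big)\nu^2|m|\ge\tfrac12B^{-1/4}\nu^2|m|.
$$
Since $F$ is Lipschitz on bounded sets, we also have
$$
\|\dot\delta\|\le C\|\delta\|+|\beta P_1m|+C\beta|m|^2\le2\nu^2|m|\le4B^{1/4}\frac{\mathrm d}{\mathrm dt}|m|.
$$
The first two suppositions thus persist. Since $\dot\nu\ge\frac12B^{-1/4}\nu^3$, the overlap reaches $1-B^{-1/4}$ within one unit of time.

Afterwards, monotonicity of $f$ and Eq. 4 keep the overlap above $1-B^{-1/4}-C/\beta=1-o(1)$. The total time is at most $C(\log n+\tau_2)+1=O(\log n)$. ∎

### C.8 Proof of Theorem 4

By Theorems 2 and 3, for every $\gamma>0$ the success probability lies between
$$\Pr(\lambda_{\max}(\Sigma)\ge1+\gamma)-o(1)\quad\text{and}\quad\Pr(\lambda_{\max}(\Sigma)>1)+o(1).$$
In Regime I, use Eq. 17 and the fact that the law of $\lambda_{\max}(G_k)$ has no atoms. In Regime II, $\Sigma$ has exactly the law of $\beta\omega_1$. Letting $\gamma\to0$ gives both formulas. The last claim follows because $\lambda_{\max}(G_k)/\sqrt k\to2$ in probability. ∎
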